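# Lock-Free Incremental Coordinate Descent without Independence: A Maximum-Load Law for the Step-Size

Claude

*Autonomous unpublished manuscript*

***Abstract*— Analyses of lock-free stochastic methods usually assume that the vector read by a thread is independent of the component it has sampled. Sparse implementations violate this assumption. We remove it and determine, up to absolute constants, the largest step-size that gives mean-square convergence under every schedule with bounded overlap. The answer covers all overlaps, sparsity levels and block sizes, from incremental coordinate descent to Hogwild!. It contains a term absent from earlier analyses, the maximum load of a balls-into-bins experiment. We also obtain linear convergence of sparse lock-free SVRG without the assumption, and show that it matters whether a coordinate is drawn before or after the read.**

## I. Introduction

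Lock-free methods are attractive for sparse problems because concurrent threads seldom need the same coordinates [1]–[4]. Their theory should say how much concurrency a given sparsity allows. Most of it, however, assumes that the value read from memory is independent of the sampled component. A sparse implementation samples first and then reads only the coordinates it needs, so the sample can affect the timing of its own read.

Mania et al. [3] removed the assumption for Hogwild! with uniformly bounded gradients. Leblond et al. [4, Sec. 2.2] posed its removal for variance-reduced methods as an open problem, and the difficulty is noted again in [5]. The incremental coordinate method of Mai and Johansson [1], which is our starting point, also relies on it.

We let an adversary choose the schedule after seeing the samples, and prove the following.

- We find the critical step-size up to absolute constants. Below it, the serial convergence factor holds on every problem. Above it, the method diverges in mean square on a quadratic.
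- Incremental coordinate descent tolerates the square of the overlap allowed in [1], provided that the coordinate is drawn after the read. If it is drawn before, no step-size independent of the strong convexity modulus is safe.
- Sparse lock-free SVRG converges linearly with a step-size of the critical order.

### A. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $|u|$ for the entrywise absolute value of a vector, and $[a]_+=\max\{a,0\}$. The matrix $\mathrm R_j$ projects onto coordinate $j$. Logarithms are natural. A function is $L$-smooth if its gradient is $L$-Lipschitz, and $\mu$-strongly convex if subtracting $\frac\mu2\|x\|^2$ leaves it convex.

## II. Problem Setup

The problem is

$$\min_{x\in\mathbb R^d} f(x)=\frac1m\sum_{i=1}^m f_i(x),\tag{1}$$

with convex $L$-smooth components and a $\mu$-strongly convex average, $\mu>0$. Component $f_i$ depends only on the coordinates in a set $\mathcal E_i$, where $1\le|\mathcal E_i|\le\nu$. Each coordinate belongs to at most $\Delta m$ of these sets, where $0<\Delta\le1$. The minimizer is $x^\star$, and

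$$\sigma^2=\frac1m\sum_{i=1}^m\|\nabla f_i(x^\star)\|^2 .$$

Averaging the quadratic upper bounds of the components shows that $f$ is $\Delta L$-smooth. In particular, $\mu\le\Delta L$.

The vector $x$ is held in shared memory. Reading one coordinate and adding to one coordinate are atomic operations. As in [6], an adaptive *scheduler* interleaves the operations of the threads. It knows the problem and the entire past, including all random draws made so far, but it does not know future draws. A vector assembled by a thread need never have been present in memory.

## III. Algorithm and Convergence Properties

### A. Description of the algorithm

Fix a block size $b\in\{1,\dots,\nu\}$ and put $\omega=\nu/b$.

**Algorithm 1** Lock-free incremental block-coordinate descent

*Input:* initial point $x(0)$ and step-size $\gamma>0$. Every thread repeats:

1. Draw $i$ uniformly from $\{1,\dots,m\}$.
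2. Read the coordinates in $\mathcal E_i$ one at a time, obtaining $\hat x$.
3. Draw a uniform subset $J\subseteq\mathcal E_i$ of size $\min\{b,|\mathcal E_i|\}$.
4. For each $j\in J$, add $-\gamma\frac{|\mathcal E_i|}{|J|}\nabla_jf_i(\hat x)$ to $x_j$.

For $b=\nu$ this is Hogwild! [2]. For $b=1$ it is the update of [1], except that the coordinate is drawn after the read. The change costs nothing, since the coordinates to be read do not depend on $J$. Intermediate block sizes appear in [7]. A master thread that applies all submitted updates in mini-batches is a particular schedule.

Number the updates $k=0,1,\dots$ in the order in which they perform Step 1. The pairs $(i_k,J_k)$ are independent and identically distributed. The scheduler learns $i_k$ at Step 1 and $J_k$ at Step 3. Define

$$Q_k=\frac{|\mathcal E_{i_k}|}{|J_k|}\sum_{j\in J_k}\mathrm R_j,\qquad g_k=Q_k\nabla f_{i_k}(\hat x_k),\qquad x(K)=x(0)-\gamma\sum_{k<K}g_k .$$

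A run limited to $K$ updates leaves $x(K)$ in memory. We place one restriction on the scheduler.

*Assumption 1 (Bounded Overlap):* For some integer $\tau\ge1$, every update $k$ ends before update $k+\tau+1$ begins.

Thus $\hat x_k$ may depend on $i_k$, and also on later samples.

### B. Convergence guarantees

Our results are expressed through

$$\boxed{\;\Gamma=\omega+\tau\Delta+\ell,\qquad \ell=\min\left\{\tau,\ \frac{\log\nu}{\log\left(\mathrm e+\frac{\log\nu}{\tau\Delta}\right)}\right\}.\;}\tag{2}$$

Among $\tau$ updates, at most $\tau\Delta$ use a given coordinate on average. The quantity $1+\tau\Delta+\ell$ has the order of one plus the largest of $\nu$ independent $\mathrm{Bin}(\tau,\Delta)$ loads; compare [8].

*Theorem 1:* There are absolute constants $c,C>0$ such that the following holds. Under Assumption 1, if $\gamma\le c/(L\Gamma)$, then for every scheduler and every $K$,

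$$\mathbb E\|x(K)-x^\star\|^2\le2\,\mathrm e^{-\gamma\mu K/4}\|x(0)-x^\star\|^2+\frac{C\gamma}{\mu}\left(\omega+\gamma L\Gamma^2\right)\sigma^2 .\tag{3}$$

If $K=T\tau$ for an integer $T\ge1$, the average $\bar x=\frac1T\sum_{t=0}^{T-1}x([t-2]_+\tau)$ satisfies

$$\mathbb Ef(\bar x)-f(x^\star)\le\frac{4\|x(0)-x^\star\|^2}{\gamma K}+C\gamma\left(\omega+\gamma L\Gamma^2\right)\sigma^2 .\tag{4}$$

*Proof:* See Appendix A. ■

The convergence factor and the term $\gamma\omega\sigma^2/\mu$ are those of the serial method, up to constants. The scheduler affects the residual error only at order $\gamma^2$.

The residual can be removed with the sparse SVRG estimator of [3]. Let $p_j$ be the fraction of supports that contain $j$, and let $D_i=\sum_{j\in\mathcal E_i}\mathrm R_j/p_j$. Given a snapshot $\tilde x$, one *stage* computes $\nabla f(\tilde x)$ and runs $K$ updates of Algorithm 1, starting from $\tilde x$, on the components

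$$f_i(x)-\langle\nabla f_i(\tilde x)-D_i\nabla f(\tilde x),x\rangle .\tag{5}$$

The next snapshot is $\bar x$. The coefficient of $g_k$ in $\bar x$ is determined by $k$, so $\bar x$ can be accumulated by sparse atomic additions to a second vector.

*Corollary 1:* There is an absolute constant $c'>0$ such that, with $\gamma=c'/(L\Gamma)$ and a suitable $K=O(\Gamma L/\mu)$, each stage halves the expected suboptimality under every scheduler satisfying Assumption 1. For $b=\nu$, relative accuracy $\epsilon$ costs

$$O\big((m+\Gamma L/\mu)\log(1/\epsilon)\big)$$

component gradients.

*Proof:* See Appendix B. ■

We now compare with earlier guarantees. For $b=1$ we have $\ell\le\log\nu\le\omega$, so the admissible step-size has order $1/(L(\nu+\tau\Delta))$. With equal support sizes, and with delay counted in single-coordinate updates, the corresponding bound in [1] has order $1/(L(\nu+\tau\sqrt{\nu\Delta}))$ and requires independence. The overlap compatible with the serial step-size therefore grows from $\sqrt{\nu/\Delta}$ to $\nu/\Delta$.

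For $b=\nu$, the analyses in [4], [5] assume independence and depend on the overlap through $1+\tau\sqrt\Delta$. Theorem 1 allows $\tau=1/\Delta$ at the cost of a factor $O(\log\nu/\log\log\nu)$ for large $\nu$. For fixed $\delta\in(0,1]$, it allows $\tau\le\nu^{-\delta}/\Delta$ at a constant cost, since then $\ell\le1/\delta$.

The closest result without independence is [3, Theorem 19 of the arXiv version]. It assumes bounded gradients and limits $\tau$ by $m$ divided by the average degree of the conflict graph. That ratio can be as small as order $\max\{1,1/(\nu\Delta)\}$. The bounds in [6] assume bounded second moments and do not use sparsity. Cheung, Cole and Tao [9] give tight limits on parallelism for coordinate descent with exact partial derivatives of $f$. Data-dependent delays on a parameter server are studied in [10].

## IV. Lower Bounds

The step-size condition of Theorem 1 is sharp for all values of the parameters.

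*Theorem 2:* There is an absolute constant $C'$ such that the following holds for all $L,\nu,b,\Delta,\tau$ and all $\gamma\ge C'/(L\Gamma)$. Some quadratic instance of (1) with $\sigma=0$, some initial point and some scheduler satisfying Assumption 1 give

$$\sup_K\mathbb E\|x(K)-x^\star\|^2=\infty .$$

The scheduler uses only the sampled indices, and every thread may access its coordinates in increasing order.

*Proof:* See Appendix C. ■

For fixed $\tau$ and $\Delta$, we have $\ell=\tau$ once $\nu$ is large enough. Hence, without independence, no rule for Hogwild! based only on $L$, $\tau$ and $\Delta$ can improve on the order $1/(L\tau)$. The support size must enter, and (2) shows that it enters only through its logarithm.

The position of Step 3 is also essential.

*Theorem 3:* Let $b=1$, and suppose that $J$ is drawn together with $i$ in Step 1, as in [1]. For every $\epsilon\in(0,1]$ there is a quadratic instance with

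$$m=d=\nu=2,\qquad L=1+\epsilon^2,\qquad\mu=\epsilon^2,\qquad\sigma=0,$$

together with an initial point and a scheduler with $\tau=1$, such that $\|\mathbb E\,x(K)\|$ is unbounded for every $\gamma\ge4\epsilon$.

*Proof:* See Appendix D. ■

This is consistent with [1], whose independence assumption excludes the schedule. It shows that the assumption cannot be dropped for that order of the steps, even with two threads.

## V. Conclusion

Under sample-dependent scheduling, the critical step-size of lock-free incremental block-coordinate descent is $\Theta(1/(L\Gamma))$. Its three terms account for coordinate sampling, the average load of a coordinate, and the largest load within a support. The threshold concerns mean-square stability, and we have not optimized its constants. Implementations that discard or overwrite updates are not covered.

## Appendix

Over a long run, every feasible level of congestion eventually occurs, so a uniform bound on the loads cannot give (2). Instead, we weight each write by the congestion it can still reach. Lemma 1 bounds these weights in expectation, and Lemma 2 uses them to control the read errors.

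Split the updates into consecutive *rounds* $t=0,1,\dots$. Round $0$ has $\tau_0\in\{1,\dots,\tau\}$ updates, and every later round has $\tau_t=\tau$. Let $t(k)$ be the round of update $k$. Assumption 1 gives

$$\text{all updates of rounds }\le t-2\text{ end before round }t\text{ begins.}\tag{6}$$

Put

$$z_t=x(0)-\gamma\sum_{t(k)<t}g_k,\qquad y_t=z_{t-2},$$

so that $z_t=x(0)$ for $t\le0$. By (6), $y_t$ is independent of the pairs $(i_k,J_k)$ of rounds $t-1$ and later. For an update $k$ of round $t$, define

$$h_k=\nabla f_{i_k}(y_t),\qquad\delta_k=\nabla f_{i_k}(\hat x_k)-h_k,\qquad r_k=\|(\hat x_k-y_t)_{\mathcal E_{i_k}}\| .$$

Then $\|\delta_k\|\le Lr_k$. The difference between $\hat x_k$ and $y_t$ on $\mathcal E_{i_k}$ consists of writes from rounds $t-2,\dots,t+1$.

A *cell* is a pair $(j,t)$ of a coordinate and an integer. Update $k$ *owns* the cells $(j,t(k))$ with $j\in\mathcal E_{i_k}$. It *touches* the cells $(j,t)$ with $j\in\mathcal E_{i_k}$ and $t(k)-2\le t\le t(k)+1$. At most $4\tau$ updates can touch a given cell, each with probability at most $\Delta$.

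Let $R$ be a finite set of updates. A *walk in $R$* of length $n\ge0$ from a cell $v_0$ is a sequence

$$(v_0,k_1,v_1,\dots,k_n,v_n)$$

in which the $k_a\in R$ are distinct, and $k_a$ touches $v_{a-1}$ and owns $v_a$. Its *load* is the number of updates in $R$ that touch at least one of $v_0,\dots,v_n$. With $q=1/(40\Gamma)$, set

$$\Psi(v,R)=\max_{\text{walks in }R\text{ from }v}2^{-\text{length}}(1+q)^{\text{load}},\qquad \Psi_k(R)=\max_{v\text{ owned by }k}\Psi(v,R).$$

These quantities are at least one and are nondecreasing in $R$. If $k\in R$ touches $v$ and $R'=R\setminus\{k\}$, then

$$\Psi(v,R)\ge(1+q)\Psi(v,R'),\qquad\Psi(v,R)\ge\frac{1+q}{2}\,\Psi_k(R').\tag{7}$$

The first inequality holds because $k$ adds one to the load of every walk from $v$. The second follows by placing $(v,k)$ in front of a walk that attains $\Psi_k(R')$.

*Lemma 1:* For every fixed finite set $R$ of updates and every $k\notin R$,

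$$\mathbb E\{\Psi_k(R)\mid i_k\}\le4 .$$

*Proof:* Condition on $i_k$. Put $\lambda=4\tau\Delta$ and $s=\log(\mathrm e+\log\nu/(\tau\Delta))\ge1$. Let $Y_n$ be the maximum of $\mathrm e^{\text{load}}$ over the walks of length $n$ from cells owned by $k$, with $Y_n=0$ if there are none.

Specify a possible walk together with the indices sampled by its updates. There are at most $\nu$ choices for $v_0$. Each step has at most $4\tau$ choices for the update, $\Delta m$ for its index, and $\nu$ for the next cell. The specified indices occur with probability $m^{-n}$.

Given these indices, the other updates touch the walk independently, and the expected number that do so is at most $(n+1)\lambda$. Hence

$$\mathbb E\,Y_n^s\le\nu(\lambda\nu)^n\,\mathrm e^{sn}\,\mathrm e^{(n+1)\lambda(\mathrm e^s-1)}\le\exp\big((n+1)(\log\nu+s+\lambda\mathrm e^s)\big),$$

where we used $\lambda\le\mathrm e^\lambda$. Union bounds of this kind are familiar from greedy lattice animals [11]. Since $q\le s$, Jensen's inequality gives

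$$\mathbb E\,Y_n^q\le\exp\Big((n+1)\,q\,\Big(1+4\mathrm e\,\tau\Delta+\frac{5\log\nu}{s}\Big)\Big).$$

If $\ell=(\log\nu)/s$, it follows that $\mathbb E\,Y_n^q\le\mathrm e^{11q\Gamma(n+1)}$. If $\ell=\tau$, the same bound holds because every load is at most $4\tau(n+1)$. Finally, $\mathrm e^{11/40}<4/3$, so

$$\mathbb E\,\Psi_k(R)\le\sum_{n\ge0}2^{-n}\,\mathbb E\,Y_n^q\le\sum_{n\ge0}2^{-n}(4/3)^{n+1}=4 .\qquad■$$

*Lemma 2:* Let $\beta=q/40=1/(1600\Gamma)$ and $\gamma\le\beta/(2L)$. Let $(w_t)_{t\in\mathbb Z}$ be positive and nondecreasing, with $w_{t+3}\le2w_t$. For $T\ge1$, put

$$\mathcal H=\sum_{t(k)\le T}w_{t(k)}\,\mathbb E\|h_k\|^2 .$$

Then

$$\sum_{t(k)<T}w_{t(k)}\,\mathbb E\,r_k^2\le\frac{13\gamma^2}{\beta^2}\mathcal H,\qquad\sum_{t=0}^{T-1}w_t\,\mathbb E\Big\|\sum_{t(k)=t}Q_k\delta_k\Big\|^2\le\frac{64\gamma^2L^2}{\beta^3}\mathcal H .\tag{8}$$

*Proof:* We *process* the updates in the order in which they perform Step 3, and stop once all updates of rounds below $T$ have been processed. By (6), only rounds $0,\dots,T$ are involved. Let $R$ be the current set of unprocessed updates in these rounds.

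Set $\theta=2\gamma L/\beta\le1$ and $u_k=|h_k|+|\delta_k|/\theta$. For a cell $v=(j,t)$, let $w_v=w_t$, and let $S_v$ be the sum of $(Q_ku_k)_j$ over the processed updates of round $t$. Our potential is

$$\Phi=\sum_vw_v\,S_v^2\,\Psi(v,R),$$

which is initially zero.

Suppose that update $k$, of round $t$, is processed next. Let $A_k$ be the current sum of $S_v^2$ over the cells it touches. Every write it has seen comes from a processed update $k'$, and $|g_{k'}|\le Q_{k'}u_{k'}$. The Cauchy–Schwarz inequality over the four relevant rounds gives

$$r_k^2\le4\gamma^2A_k,\qquad\|u_k\|\le\|h_k\|+\beta\sqrt{A_k}.\tag{9}$$

Let $\mathbb E'$ denote expectation given the history before this draw of $J_k$ and given *all* component indices, past and future. This conditioning fixes $u_k$ and the values of $\Psi$, while $J_k$ remains uniform. Therefore $\mathbb E'Q_ku_k=u_k$ and $\mathbb E'\|Q_ku_k\|^2\le\omega\|u_k\|^2$.

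Only the values $S_v$ of cells owned by $k$ change, and none decreases. The expected increase of $\sum_vS_v^2$ is at most

$$2\sqrt{A_k}\,\|u_k\|+\omega\|u_k\|^2\le\beta A_k+\frac2\beta\|u_k\|^2\le5\beta A_k+\frac4\beta\|h_k\|^2,\tag{10}$$

by $\omega\le1/\beta$ and (9).

Let $R'=R\setminus\{k\}$. Replacing $R$ by $R'$ increases no value of $\Psi$. For a cell $v$ touched by $k$, (7) gives

$$\Psi(v,R)-\Psi(v,R')\ge\frac q{1+q}\Psi(v,R)\ge\frac q2\Psi_k(R'),$$

and $w_v\ge w_t/2$. The replacement thus lowers $\Phi$ by at least $10\beta w_t\Psi_k(R')A_k$. The increase (10) then enters $\Phi$ with weight at most $w_t\Psi_k(R')$. Consequently,

$$\mathbb E'\Phi_{\rm new}-\Phi\le w_t\Psi_k(R')\Big(-5\beta A_k+\frac4\beta\|h_k\|^2\Big).\tag{11}$$

Let $R_k$ be the fixed set of updates other than $k$ in rounds $t-1,\dots,T$. By (6), $R'\subseteq R_k$, so $1\le\Psi_k(R')\le\Psi_k(R_k)$. The point $y_t$ is independent of the indices of $R_k\cup\{k\}$, and Lemma 1 gives

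$$\mathbb E\{\Psi_k(R_k)\|h_k\|^2\}\le4\,\mathbb E\|h_k\|^2 .$$

Sum (11) up to the stopping time, which is bounded, and use $\Psi\ge1$. With $S_v$ now denoting the final values,

$$\mathbb E\sum_vw_vS_v^2+5\beta\sum_{t(k)<T}w_{t(k)}\,\mathbb EA_k\le\frac{16}\beta\mathcal H .$$

The first bound in (8) follows from (9). The second follows because, for $t<T$, coordinate $j$ of $\sum_{t(k)=t}Q_k\delta_k$ has absolute value at most $\theta S_{(j,t)}$. ■

### A. Proof of Theorem 1

We compare the reads with a virtual sequence, as in the perturbed iterate framework [3], [4]. Take $c\le1/3200$, so that Lemma 2 applies and $\gamma\tau\mu\le\gamma\tau\Delta L\le c$. The case $K=0$ is trivial. Otherwise choose $\tau_0$ so that $x(K)=z_T$ for some $T\ge1$. Write

$$G_t=\sum_{t(k)=t}g_k,\qquad N_t=\mathbb E\|G_t\|^2,\qquad a_t=\mathbb E\|z_t-x^\star\|^2,\qquad F_t=\mathbb Ef(y_t)-f(x^\star).$$

Since $z_t-y_t=-\gamma(G_{t-1}+G_{t-2})$, expanding the square gives

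$$a_{t+1}\le a_t-2\gamma\,\mathbb E\langle G_t,y_t-x^\star\rangle+\gamma^2(3N_t+N_{t-1}+N_{t-2}).\tag{12}$$

We treat the gradient at $\hat x_k$ as an inexact gradient at $y_t$, as in [12]. Convexity and smoothness of $f_{i_k}$ give

$$\langle\nabla f_{i_k}(\hat x_k),y_t-x^\star\rangle\ge f_{i_k}(y_t)-f_{i_k}(x^\star)-\frac L2r_k^2 .$$

The set $J_k$ is drawn after $\hat x_k$ and $y_t$ are determined, and $i_k$ is independent of $y_t$. Hence

$$\mathbb E\langle g_k,y_t-x^\star\rangle\ge F_t-\frac L2\,\mathbb E\,r_k^2 .\tag{13}$$

Strong convexity gives

$$F_t\ge\frac\mu2\,\mathbb E\|y_t-x^\star\|^2\ge\frac\mu4a_t-\mu\gamma^2(N_{t-1}+N_{t-2}).$$

Insert (13) into (12), and apply the last inequality to half of the resulting term in $F_t$. This yields

$$a_{t+1}\le\Big(1-\frac{\gamma\mu\tau_t}4\Big)a_t-\gamma\tau_tF_t+\gamma L\sum_{t(k)=t}\mathbb E\,r_k^2+3\gamma^2(N_t+N_{t-1}+N_{t-2}).\tag{14}$$

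We next use the standard inequality [13, Lemma 6.4]

$$\frac1m\sum_i\|\nabla f_i(x)-\nabla f_i(x^\star)\|^2\le2L\big(f(x)-f(x^\star)\big).\tag{15}$$

It implies $\mathbb E\|h_k\|^2\le4LF_{t(k)}+2\sigma^2$. Given $y_t$, the vectors $Q_kh_k$ of round $t$ are independent with mean $\nabla f(y_t)$. Also $\mathbb E\|\nabla f(y_t)\|^2\le2\Delta LF_t$. Therefore

$$\mathbb E\Big\|\sum_{t(k)=t}Q_kh_k\Big\|^2\le2\tau_t^2\Delta LF_t+\tau_t\omega(4LF_t+2\sigma^2)\le\tau_t(4\Gamma LF_t+2\omega\sigma^2).\tag{16}$$

We use two choices of weights. The first is $w_t=\prod_{s=0}^t(1-\gamma\mu\tau_s/4)^{-1}$, with $w_t=1$ for $t<0$. The second is $w_t\equiv1$. Both satisfy the conditions of Lemma 2, as well as $w_t(1-\gamma\mu\tau_t/4)\le w_{t-1}$.

Multiply (14) by $w_t$ and sum over $0\le t<T$. The last term contributes at most $15\gamma^2\sum_{t<T}w_tN_t$. Split $g_k=Q_kh_k+Q_k\delta_k$ and apply (8) and (16). With $\tilde\sigma^2=(\omega+\gamma L\Gamma^2)\sigma^2$, and since $\gamma L\Gamma\le1$, we obtain

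$$w_{T-1}a_T+\gamma\sum_{t=0}^{T-1}w_t\tau_tF_t\le a_0+C_1\gamma^2L\Gamma\sum_{t=0}^{T}w_t\tau_tF_t+C_1\gamma^2\tilde\sigma^2\sum_{t=0}^{T}w_t\tau_t$$

for an absolute constant $C_1$. Decrease $c$ so that $C_1c\le1/2$. The terms $F_t$ with $t<T$ can then be absorbed on the left. For the remaining one, use $F_T\le\frac{\Delta L}2a_{T-2}$ and $w_T\le2w_{T-3}$. Setting

$$B_T=a_0+C_1\gamma^2\tilde\sigma^2\sum_{t=0}^Tw_t\tau_t,$$

we arrive at

$$w_{T-1}a_T+\frac\gamma2\sum_{t=0}^{T-1}w_t\tau_tF_t\le B_T+\frac12w_{T-3}\,a_{T-2}.\tag{17}$$

With the rounds fixed, this holds for every $T\ge1$. Since $B_T$ is nondecreasing and $a_t=a_0$ for $t\le0$, induction shows that the left side of (17) is at most $2B_T$.

For the first choice of weights, $w_{T-1}\ge\mathrm e^{\gamma\mu K/4}$ and

$$\sum_{t=0}^Tw_t\tau_t=\frac4{\gamma\mu}(w_T-1)\le\frac{8w_{T-1}}{\gamma\mu}.$$

This proves (3) with $C=16C_1$. For the second choice, with $K=T\tau$, we have $B_T\le a_0+2C_1\gamma^2\tilde\sigma^2K$. Convexity of $f$ then gives (4). ■

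### B. Proof of Corollary 1

The functions (5) are convex and $L$-smooth, have supports $\mathcal E_i$, and average to $f$. We recall the variance bound of [3]. Conditional on $j\in\mathcal E_i$, the variable $\nabla_jf_i(\tilde x)-\nabla_jf_i(x^\star)$ has mean $\nabla_jf(\tilde x)/p_j$. Subtracting this mean does not increase its second moment. By (15), the components (5) therefore satisfy

$$\sigma^2\le2L\big(f(\tilde x)-f(x^\star)\big).$$

For $c'\le c$, (4) and strong convexity give, conditionally on $\tilde x$,

$$\mathbb Ef(\bar x)-f(x^\star)\le\Big(\frac8{\gamma\mu K}+4Cc'\Big)\big(f(\tilde x)-f(x^\star)\big).$$

Choose $c'\le1/(16C)$, and let $K$ be the least multiple of $\tau$ that is at least $32/(\gamma\mu)$. Since $\tau\le1/(\gamma\mu)$, we have $K=O(\Gamma L/\mu)$. ■

### C. Proof of Theorem 2

Let $C_0$ be a sufficiently large absolute constant.

*Case 1: $\ell<C_0(\omega+\tau\Delta)$.* Take $m=\lceil1/\Delta\rceil$ disjoint supports of size $\nu$, and let $f_i(x)=\frac L2\|x_{\mathcal E_i}\|^2$. Run the updates in groups of $\tau+1$, with all reads of a group preceding its writes.

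Each group multiplies a given coordinate by $1-\gamma L\omega N$, where $N\sim\mathrm{Bin}(\tau+1,1/(m\omega))$ independently across groups. We have

$$\mathbb E(1-\gamma L\omega N)^2=1+\frac{\gamma L(\tau+1)}m\Big(\gamma L\Big(\omega+\frac\tau m\Big)-2\Big).$$

Since $1/m\ge\Delta/2$, this exceeds one whenever $\gamma L\Gamma>4(C_0+1)$. Any $x(0)\ne0$ then gives divergence.

*Case 2: $\ell\ge C_0(\omega+\tau\Delta)$.* Here the scheduler uses inconsistent reads to direct many gradients to coordinates that the next updates will share. Set

$$n=\lfloor\tau/3\rfloor,\qquad u=\lfloor\ell/17\rfloor,\qquad p=\Big\lceil\frac{16u}{\tau\Delta}\Big\rceil,\qquad m=np .$$

For large $C_0$ we have $n\ge\tau/4$, $\tau\Delta\le u<n$ and $\Gamma\le36u$. It follows that

$$16\le p\le\frac{17u}{\tau\Delta}\le\frac{\log\nu}{\tau\Delta}.$$

*The instance.* Call the first $up$ components *active*. A *block* is a set of $4u$ active components together with a parity bit. There are $M=2\binom{up}{4u}\le2p^{4u}$ blocks. Choose $r$ with $M\le2^r<2M$, and label the blocks by distinct elements of $\{0,1\}^r$.

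Block $B$ carries the coordinates $(B,y)$, $y\in\{0,1\}^r$. The total number of these coordinates is at most $2M^2\le p^{9u}\le\nu$, because

$$9u\log p\le\ell\,\log\Big(\mathrm e+\frac{\log\nu}{\tau\Delta}\Big)\le\log\nu .$$

Let $\chi_B(y)=(-1)^{\langle B,y\rangle}$, where $B$ stands for its label. Let $\psi_{B,B'}$ be the vector supported on block $B$ with entries $2^{-r/2}\chi_{B'}(y)$. These vectors are orthonormal.

For an active $i$, let $\mathcal E_i$ consist of the coordinates of all blocks containing $i$, and let $P_i$ project onto them. Define

$$T_i=\sum_{B\ni i,\;B'\ni i}\psi_{B',B}\,\psi_{B,B'}^\top,\qquad f_i(x)=\frac L6\,x^\top(2P_i+T_i)\,x .$$

The matrix $T_i$ is symmetric and has norm at most one. Thus the Hessian of $f_i$ lies between $\frac L3P_i$ and $LP_i$. Each inactive component is $\frac L2x_j^2$ on a private coordinate $j$. These coordinates will start at zero and stay there.

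Every coordinate lies in at least one and at most $4u\le\Delta m$ supports. The instance is therefore admissible, with $x^\star=0$ and $\sigma=0$.

*The schedule.* Divide the updates into *phases* of length $n$. Let $n_t$ be the number of updates in phase $t$ with an active index, and let $I_t$ be the set of these indices. Then $n_t\sim\mathrm{Bin}(n,u/n)$. Call the phase *regular* if $u/2\le n_t\le2u$. By Chebyshev's inequality, this has probability at least $1-4/u$.

Fix blocks $B_0$ and $B_1$ with the same components and with parities $0$ and $1$, and take $x(0)=\psi_{B_0,B_1}$. With positive probability, phases $0$ and $1$ are regular and $I_0\cup I_1$ lies in these blocks. We work on that event. As long as the phases remain regular, choose for $t\ge2$ a block $B_t$ of parity $t\bmod2$ that contains $I_{t-1}\cup I_t$.

The execution consists of *sweeps* through the coordinates in increasing order. In sweep $t$, phase $t-1$ writes and phase $t$ reads. Phase $t+1$ draws its indices just before this sweep, and phase $0$ draws first of all. At most three consecutive phases are in progress, so Assumption 1 holds.

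In sweep $t\ge1$, the writers precede the readers at the coordinates

$$\{(B_t,y):\chi_{B_{t-1}}(y)=\chi_{B_{t+1}}(y)\}.\tag{18}$$

Everywhere else the readers go first. If a required block is undefined, the readers go first everywhere.

*Growth.* All updates of phase $t$ read restrictions of one vector $s_t+X_t$. For $t\ge1$, $X_t$ is the memory before sweep $t$, and $s_t$ is the sum of the writes of phase $t-1$ on the set (18). For $t=0$, take $s_0=x(0)$ and $X_0=0$. In both cases $s_t$ is supported on $B_t$. Put $\alpha_t=|\langle s_t,\psi_{B_t,B_{t+1}}\rangle|$. We maintain

$$\|s_t\|\le4\alpha_t,\qquad\|X_t\|\le\alpha_t/100,\tag{19}$$

which holds at $t=0$ with $\alpha_0=1$.

Assume (19), and set $\rho=\gamma Ln_t\alpha_t$. Let $W_t$ be the sum of the writes of phase $t$, and let $\bar W_t$ be its mean over the sets $J_k$ of that phase. Since $\|s_t+X_t\|\le5\alpha_t$, we have $\|\bar W_t\|\le5\rho$. The conditional variance of $W_t$ is at most $25\omega\rho^2/n_t\le50\omega\rho^2/u$.

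Call the step *successful* if $\|W_t-\bar W_t\|\le\rho/100$ and phase $t+2$ is regular. Given the earlier successes, this has probability at least

$$1-5\cdot10^5\,\omega/u-4/u\ge1/2$$

for large $C_0$.

Each $i\in I_t$ belongs to both $B_t$ and $B_{t+1}$, and these blocks are distinct. On block $B_{t+1}$, the vector $P_is_t$ therefore vanishes, while

$$T_is_t=\langle s_t,\psi_{B_t,B_{t+1}}\rangle\,\psi_{B_{t+1},B_t}.$$

The contribution of $X_t$ to $\bar W_t$ has norm at most $\rho/100$. After a successful step, the restriction of $W_t$ to $B_{t+1}$ is thus within $\rho/50$ of $\pm\frac\rho3\psi_{B_{t+1},B_t}$.

In sweep $t+1$, restriction to the set (18) maps $\psi_{B_{t+1},B_t}$ to $\frac12(\psi_{B_{t+1},B_t}+\psi_{B_{t+1},B_{t+2}})$. It follows that

$$\alpha_{t+1}\ge\frac\rho6-\frac\rho{50}\ge\frac\rho7,\qquad\|s_{t+1}\|\le\frac\rho3+\frac\rho{50}\le4\alpha_{t+1},\qquad\|W_t\|\le36\,\alpha_{t+1}.$$

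For large $C'$, the first bound and $\Gamma\le36u$ give

$$\alpha_{t+1}\ge\frac{\gamma Lu}{14}\,\alpha_t\ge7200\,\alpha_t .$$

Since $X_{t+1}=x(0)+W_0+\dots+W_{t-1}$, we get

$$\|X_{t+1}\|\le36(\alpha_0+\dots+\alpha_t)\le72\,\alpha_t\le\alpha_{t+1}/100 .$$

This restores (19).

Finally, $x((t+1)n)=X_{t+1}+W_t$ and $\|W_t\|\ge\alpha_{t+1}$. Hence $\|x(tn)\|\ge\frac12\,7200^{\,t}$ with probability at least a positive constant times $2^{-t}$. The second moment is unbounded. ■

### D. Proof of Theorem 3

Let $u=(1,1)^\top/\sqrt2$, $v=(1,-1)^\top/\sqrt2$ and $Z=\mathrm{diag}(1,-1)=uv^\top+vu^\top$. Index the two components by $s=\pm1$, and set

$$f_s(x)=\tfrac12\langle a_s,x\rangle^2,\qquad a_s=v+s\epsilon u .$$

The Hessian of $f$ is $H=vv^\top+\epsilon^2uu^\top$, so the parameters are as stated.

An update with sample $(s,j)$ writes $-M\hat x$, where $M=2\gamma\mathrm R_ja_sa_s^\top$. With $\zeta=Z_{jj}$,

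$$\mathbb EM=\gamma H,\qquad\mathbb E\{\zeta M\}=\gamma ZH,\qquad\mathbb E\{sM\}=\gamma\epsilon Z .$$

Run the updates in pairs. Both draw their samples, and the first reads. The second reads after the first has written if $\zeta_2s_1=1$, and before that write otherwise. The pair multiplies the memory by

$$I-M_1-M_2+\tfrac12(1+\zeta_2s_1)M_2M_1 .$$

These matrices are independent across pairs, with mean

$$I-2\gamma H+\frac{\gamma^2}2H^2+\frac{\gamma^2\epsilon}2ZHZ .$$

Since $ZHZu=u$, the vector $u$ is an eigenvector of the mean, with eigenvalue

$$1-2\gamma\epsilon^2+\frac{\gamma^2\epsilon^4}2+\frac{\gamma^2\epsilon}2 .$$

This exceeds one when $\gamma\ge4\epsilon$. Taking $x(0)=u$ proves the claim. ■
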